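\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\e}{\mathbb{E}}
\newcommand{\te}{\tilde{\mathbb{E}}}
\newcommand{\f}{\mathscr{F}}
\newcommand{\tf}{\tilde{\mathscr{F}}}
\newcommand{\lr}{\mathcal{L}}
\newcommand{\sr}{\mathcal{S}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\pr}{\mathcal{P}_2(\mathbb{R})}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}

\title{\Large\bf One-Dimensional Linear-Convex Mean Field Games with Distribution Dependent Drifts: A Sharp Uniqueness Criterion and Loss of Uniqueness by Common Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
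We study one-dimensional linear-convex mean field games with additive noises, whose drift contains a Lipschitz functional of the conditional distribution. The costs are separable in the control, and either do not depend on the distribution or satisfy a dominant diagonal condition. We determine exactly which time-independent functionals give a unique equilibrium for all such costs, all horizons and all remaining coefficients, with no smallness assumption. When a common noise is allowed, the functional must be nonincreasing in the stochastic order, and this suffices. Without common noise, the exact condition is monotonicity in either direction. Thus every nonconstant nondecreasing functional is the drift of a game in which common noise destroys uniqueness. We also exhibit this effect for any prescribed constant positive volatilities, using a time-dependent drift and smooth convex costs independent of the distribution: the game has as many strong equilibria as we wish, and has exactly one from every initial condition once the common noise is removed.

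\medskip
\noindent{\bf Keywords}\quad mean field games, common noise, FBSDEs, stochastic order, uniqueness

\noindent{\bf MR Subject Classification}\quad 91A16, 49N80, 93E20, 60H10
\end{abstract}

\section{Introduction}

Mean field games (MFGs) go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}. They describe Nash equilibria of a large population whose members interact through their distribution. Under a common noise, this distribution is a conditional law. Uniqueness on an arbitrary horizon then follows from the Lasry--Lions condition, as in Carmona, Delarue and Lacker \cite{CDL}, or from weak (displacement) monotonicity, as in Ahuja \cite{A} and Ahuja, Ren and Yang \cite{ARY}. In these uniqueness results the population enters the costs only.

Huang and Tang \cite{HT} let the state coefficients of a one-dimensional linear-convex game depend nonlinearly on the conditional law. They prove unique solvability when this dependence is small relative to the convexity of the cost in the control. Other global results that admit such a drift also ask that its derivative in the measure be dominated by other constants of the model; see Bensoussan et al.\ \cite{BHTY}, Gangbo et al.\ \cite{GMMZ}, Mou and Zhang \cite{MZ1}, and Bansil and M\'esz\'aros \cite{BM}. The exceptions known to us use a special structure, such as a scalar linear-quadratic model \cite{BSYY} or translation invariance \cite{LW}. Order methods \cite{DFFN,Di,MZ2} need no smallness, but give minimal and maximal equilibria, which may differ. As for the common noise, the usual monotonicity conditions are insensitive to it, and in some models it restores uniqueness \cite{FT,De2}.

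Here we ask for which drifts the smallness condition can be dropped. We consider the scalar state equation
\begin{equation}\label{state}
dX_t=\big(b_0(t,m_t)+b_1(t)X_t+b_2(t)u_t\big)dt+\sigma(t)dW_t+\tilde\sigma(t)d\tilde W_t,
\end{equation}
where $\tilde W$ is the common noise and $b_0$ is Lipschitz in the measure. The costs are convex and separable in the control. They satisfy an order condition, (H3) below, which is automatic when they do not depend on the distribution. We prove three results.
\begin{enumerate}
\item If $b_0$ is nonincreasing in the stochastic order, there is a unique equilibrium, whatever the horizon and the size of $b_0$. The same holds if $b_0$ is nondecreasing and $\tilde\sigma=0$ (Theorem~\ref{thm1}).
\item For any constants $T,\sigma,\tilde\sigma>0$ and any $N$, there is a game with a nondecreasing time-dependent drift, running cost $u^2/2$ and a smooth convex terminal cost $g(x)$ that has at least $N$ equilibria (Theorem~\ref{thm2}). By the first result, removing its common noise makes it uniquely solvable from every initial condition.
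\item Among time-independent Lipschitz functionals, the nonincreasing ones are the only drifts for which all games of our class are uniquely solvable. The monotone ones are the only drifts for which all games with $\tilde\sigma=0$ are uniquely solvable (Theorem~\ref{thm3}). The counterexamples in this theorem have time-dependent data, and their common noise, when present, acts on one subinterval.
\end{enumerate}

The first result does not use the $L^2$ duality estimate of \cite{HT}. We split the difference of two solutions into a displacement shared by all players and an individual remainder, and bound both by a maximum principle. The shared displacement is normalized to vanish at the initial time for a nonincreasing drift, and at the terminal time for a nondecreasing one. Under a common noise the second normalization is no longer adapted, and the other two results show that this obstruction is real. Removing a shared displacement is an idea used in \cite{LW}. Our order condition is a mean field form of the dominant diagonal condition for supermodular games \cite{MR}, and a similar sign structure appears in the theory of nonsymmetric Riccati equations \cite{GL}. The passage from an a priori estimate to global solvability follows Delarue \cite{De1} and the second method of \cite{HT}. For necessity we show that a negative principal minor in the Jacobian of an equilibrium adjoint field produces two equilibria, in the spirit of the link between minors and univalence in \cite{GN}.

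Our model does not contain that of \cite{HT}. The volatilities here depend on time only, there is no cross term between state and control, and (H3) replaces weak monotonicity. Remark~\ref{vol} shows that Theorem~\ref{thm1} fails for monotone distribution dependent volatilities.

Section~\ref{S2} formulates the game, and Section~\ref{S3} gives the assumptions and the associated forward-backward stochastic differential equation (FBSDE). Sections~\ref{S4}, \ref{S5} and \ref{S6} contain the three theorems. Their main lemmas are proved in the appendices.

\section{Problem Formulation}\label{S2}

\subsection{Notations}
On a complete probability space, let $\f_0$ be an atomless $\sigma$-field and let $W,\tilde W$ be one-dimensional Brownian motions, all three being independent. Let $(\f_t)$ be the augmented filtration generated by $\f_0,W,\tilde W$, and $(\tf_t)$ the one generated by $\tilde W$. The corresponding conditional expectations are $\e_t$ and $\te_t$. We write $\lr^2_{\f_t}$ for the square-integrable $\f_t$-measurable variables and $\lr^2_\f(s,T)$ for the square-integrable progressive processes. The space $\sr^2_\f(s,T)$ consists of the continuous adapted processes with $\e\sup_t|X_t|^2<\infty$.

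The space $\pr$ of probability measures with finite second moment carries the Wasserstein distance $W_2$. The mean of $m$ is $\bar m$, and $m\oplus r$ is the image of $m$ under $x\mapsto x+r$. We write $m\preceq m'$ if $m$ and $m'$ are the laws of variables $\xi\le\xi'$. Monotonicity on $\pr$ always refers to this stochastic order.

We denote the essential supremum norm by $\|\cdot\|_\infty$, and we use the \emph{random} norm
\[
\|\zeta\|:=(\te_T|\zeta|^2)^{1/2}.
\]
An $\f_t$-measurable variable has the same conditional law given $\tf_t$ as given $\tf_T$. Hence, for $\xi,\xi'\in\lr^2_{\f_t}$ and $\zeta\in\lr^2_{\f_T}$,
\begin{equation}\label{cond}
W_2\big(\lr(\xi|\tf_t),\lr(\xi'|\tf_t)\big)\le\|\xi'-\xi\|,\qquad
\|(\e_t-\te_t)\zeta\|^2\le\|\e_t\zeta\|^2\le\te_t\|\zeta\|^2 .
\end{equation}
The symbol $\Delta$ denotes a primed quantity minus the unprimed one.

\subsection{Formulation of the Problem}
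A \emph{flow} is an $(\tf_t)$-progressive $\pr$-valued process $m$ with $\sup_t\e\int x^2m_t(dx)<\infty$.

\begin{problem}\label{prob}
Given $\xi_0\in\lr^2_{\f_0}$, find a flow $m$ and a control $\hat u\in\lr^2_\f(0,T)$ such that $\hat u$ minimizes
\[
J(u|m):=\e\Big[\int_0^T\big(f_0(t,u_t)+f_1(t,X^u_t,m_t)\big)dt+g(X^u_T,m_T)\Big]
\]
and $m_t=\lr(X^{\hat u}_t|\tf_t)$ for all $t$. Here $X^u$ solves \eqref{state} with $X^u_0=\xi_0$.
\end{problem}

A solution is called an \emph{equilibrium}. It is strong, in the sense that $m$ is adapted to the common noise. The game on $[s,T]$ starting from $\xi\in\lr^2_{\f_s}$ is defined in the same way.

\section{Stochastic Maximum Principle}\label{S3}

All coefficients are deterministic and measurable, and the following conditions hold uniformly in $t$.

\medskip
\textbf{(H1)} The functions $b_0(\cdot,\delta_0),b_1,b_2,\sigma,\tilde\sigma$ are bounded by $L$, and $b_0(t,\cdot)$ is $L_m$-Lipschitz for $W_2$.

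\medskip
\textbf{(H2)} The costs $f_0,f_1,g$ have at most quadratic growth. The derivatives $f_{0u},f_{1x},g_x$ exist, have at most linear growth, and are $L$-Lipschitz in each of their arguments $u,x,m$. For some $C_f>0$, the function $u\mapsto f_0(t,u)-C_fu^2$ is convex.

\medskip
\textbf{(H3)} (Dominant diagonal) For $\phi=f_{1x}(t,\cdot,\cdot)$ and $\phi=g_x$, the map $m\mapsto\phi(x,m)$ is nonincreasing, and the map $r\mapsto\phi(x+r,m\oplus r)$ is nondecreasing.

\medskip
Condition (H3) makes $f_1$ and $g$ convex in $x$, since $\phi(x+r,m)\ge\phi(x+r,m\oplus r)\ge\phi(x,m)$ for $r\ge0$. It holds for sums of costs of the forms
\[
c(x),\qquad \int c(x-y)m(dy),\qquad c(x-\theta\bar m)\quad(0\le\theta\le1),
\]
where $c$ is convex with a Lipschitz derivative. We use it through the inequality
\begin{equation}\label{order}
\phi(x',m')-\phi(x,m)\ge-L\big(r-(x'-x)\big)^+\qquad\text{if } r\ge0\text{ and }m'\preceq m\oplus r,
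\end{equation}
which follows from $\phi(x',m')\ge\phi(x',m\oplus r)\ge\phi(x'-r,m)$.

Multiplying the state by $\exp(-\int_0^tb_1)$ removes $b_1$. This preserves (H1)--(H3), with other constants, and any monotonicity of $b_0$. So we take $b_1=0$ in all proofs. Define $\hat u(t,p)$ by $f_{0u}(t,\hat u)=-b_2(t)p$, and put $h(t,p):=-b_2(t)\hat u(t,p)$. The function $h(t,\cdot)$ is nondecreasing and, after enlarging $L$, it is $L$-Lipschitz.

For a flow $\mu$ and $\xi\in\lr^2_{\f_s}$, consider the FBSDE on $[s,T]$
\begin{equation}\label{fbsde}
\left\{
\begin{aligned}
&dX_t=\big(b_0(t,\mu_t)-h(t,p_t)\big)dt+\sigma(t)dW_t+\tilde\sigma(t)d\tilde W_t,\qquad X_s=\xi,\\
&p_t=\e_t\Big[g_x(X_T,\mu_T)+\int_t^Tf_{1x}(v,X_v,\mu_v)dv\Big].
\end{aligned}\right.
\end{equation}
A pair $(X,p)$ of processes in $\sr^2_\f(s,T)$ satisfying \eqref{fbsde} is called a \emph{response} to $\mu$ from $\xi$. It is called a \emph{solution} if, in addition, $\mu_t=\lr(X_t|\tf_t)$ for all $t$.

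\begin{lemma}\label{smp}
Under (H1)--(H3), each flow has a unique response from each $\xi\in\lr^2_{\f_s}$. Equilibria correspond one-to-one to solutions of \eqref{fbsde}, through $\hat u_t=\hat u(t,p_t)$.
\end{lemma}

\begin{proof}
The functional $J(\cdot|\mu)$ is continuous and strongly convex on $\lr^2_\f(s,T)$. Its G\^ateaux gradient at $u$ is $f_{0u}(t,u_t)+b_2(t)p_t$, with $p$ computed from $X^u$ as in \eqref{fbsde}. It therefore has a unique minimizer, which is characterized by $u_t=\hat u(t,p_t)$.
\end{proof}

\section{Solvability of FBSDE \eqref{fbsde}: Monotone Drifts}\label{S4}

In this section we assume one of the following two conditions.

\medskip
\textbf{(H4)} The map $b_0(t,\cdot)$ is nonincreasing for every $t$.

\textbf{(H4$'$)} The map $b_0(t,\cdot)$ is nondecreasing for every $t$, and $\tilde\sigma=0$.

\medskip
Under (H4$'$) the players may still use $\tilde W$ as a public signal.

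\begin{theorem}\label{thm1}
Assume (H1)--(H3), and (H4) or (H4$'$). For every $s\in[0,T]$ and $\xi\in\lr^2_{\f_s}$, FBSDE \eqref{fbsde} has a unique solution. In particular, Problem~\ref{prob} has a unique equilibrium. There is $K=K(L,L_m,C_f,T)$ such that the solutions from $\xi$ and $\xi'$ satisfy
\begin{equation}\label{lip}
|\Delta X_t|+|\Delta p_t|\le K\big(|\Delta\xi|+\|\Delta\xi\|\big)\quad\text{a.s.},\qquad t\in[s,T].
\end{equation}
Under (H4) with $b_1=0$, we also have $\|\Delta X_t\|_\infty\le2\|\Delta\xi\|_\infty$.
\end{theorem}

The proof rests on two lemmas, which are proved in Appendix~\ref{AppA}. The first is a strict maximum principle for one player.

\begin{lemma}\label{max}
Let $D,\pi\in\sr^2_\f(s,T)$ and $\varphi\in\lr^2_\f(s,T)$ satisfy
\begin{equation}\label{lin}
dD_t=-\alpha_t\pi_tdt,\qquad\pi_t=\e_t\Big[\pi_T+\int_t^T\varphi_vdv\Big],
\end{equation}
where $\alpha$ is progressive with values in $[0,L]$. Let $\rho_0\le\rho$ belong to $\lr^2_{\f_s}$, and let $\ep\ge0$ be a constant. Suppose that
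\[
D_s\le\rho_0,\qquad\varphi_t\ge-L(\rho-D_t)^+-\ep,\qquad\pi_T\ge-L(\rho-D_T)^+-\ep .
\]
Then $D_t\le(1-\kappa)\rho+\kappa\rho_0+LT(1+T)\ep$ for all $t$, where $\kappa:=e^{-L^2T(1+T)}$.
\end{lemma}

Let $(X,p)$ and $(X',p')$ be responses to $\mu$ and $\mu'$ from $\xi$ and $\xi'$. Let $z\in\sr^2_\f(s,T)$ be a primitive of $b_0(t,\mu'_t)-b_0(t,\mu_t)$. Then \eqref{lin} holds with $\alpha$ a difference quotient of $h$ and
\begin{equation}\label{split}
D=\Delta X-z,\qquad\pi=\Delta p,\qquad\varphi_t=f_{1x}(t,X'_t,\mu'_t)-f_{1x}(t,X_t,\mu_t).
\end{equation}
Take $z_s=0$. Convexity and Lemma~\ref{max}, applied to the two responses in both orders, give two facts.
\begin{itemize}
\item[(R1)] If $\mu=\mu'$, then $|\Delta X_t|\le|\Delta\xi|$. Here $\rho=\rho_0=|\Delta\xi|$ and $\ep=0$.
\item[(R2)] If $\xi=\xi'$ and $W_2(\mu_t,\mu'_t)$ is bounded by a constant, then so is $|\Delta X_t|$. Here $\rho=\rho_0=0$, and $\ep$ is a bound for $L(|z_t|+W_2(\mu_t,\mu'_t))$.
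\end{itemize}
The second lemma is where the monotonicity of $b_0$ enters.

\begin{lemma}\label{key}
Under the assumptions of Theorem~\ref{thm1}, consider two responses as above, and let $m_t,m'_t$ be the conditional laws of $X_t,X'_t$. Suppose that $\Delta X$ is bounded and that
\[
W_2(\mu_t,m_t)+W_2(\mu'_t,m'_t)\le\nu,\qquad t\in[s,T],
\]
for a constant $\nu$. Under (H4$'$), suppose also that $\mu$ and $\mu'$ are $\tf_s$-measurable. Then
\[
|\Delta X_t|\le C_0\|\Delta\xi\|_\infty+C_1\nu,
\]
where $C_0,C_1$ depend only on $(L,L_m,T)$. Under (H4) we can take $C_0=2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Under (H4$'$) we treat simultaneously the filtrations obtained by stopping $\tilde W$ at a deterministic time $a\in[0,T]$. The preceding lemmas hold for each of them.

\emph{Step 1. A uniform estimate.} Suppose that we have unique solvability on $[s,T]$, and that $\|\Delta X_t\|\le K'\|\Delta\xi\|$ for some constant $K'$. We prove \eqref{lip} with $K$ independent of $K'$ and $s$.

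Under (H4$'$), the solution for the stopping time $a\wedge s$ is also a solution for $a$, because it is independent of the later increments of $\tilde W$. By uniqueness, the flow of every solution on $[s,T]$ is then $\tf_s$-measurable.

Let $m,m'$ be the flows of two solutions, and assume first that $\|\Delta\xi\|\le\nu$ for a constant $\nu$. Let $\hat X$ be the state of the response to $m$ from $\xi'$. By (R1), $|\hat X_t-X_t|\le|\Delta\xi|$, so the conditional law of $\hat X_t$ is within $\nu$ of $m_t$. Since $W_2(m_t,m'_t)\le K'\nu$, (R2) shows that $X'-\hat X$ is bounded. Lemma~\ref{key}, applied to $\hat X$ and $X'$, gives $|X'_t-\hat X_t|\le C_1\nu$.

In general, for rational $\nu>0$, replace $(X',p')$ by $(X,p)$ outside the event $\{\|\Delta\xi\|\le\nu\}\in\tf_s$. The result is again a solution. Hence
\[
|\Delta X_t|\le|\Delta\xi|+C_1\|\Delta\xi\| .
\]
The formula for $p$ and \eqref{cond} now give \eqref{lip}.

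\emph{Step 2. Extension.} Suppose that unique solvability and \eqref{lip} hold on $[s,T]$, as they do for $s=T$. Let $\mathcal U(\xi)$ be the value at time $s$ of the adjoint process of the solution from $\xi$. Then $\|\mathcal U(\xi')-\mathcal U(\xi)\|\le2K\|\Delta\xi\|$. Put $K_1=2K+2LT$, define $\delta$ by $\delta(L_m+LK_1)=\frac12$, and let $s'\in[(s-\delta)^+,s]$.

Fix $\xi\in\lr^2_{\f_{s'}}$. For $X\in\sr^2_\f(s',s)$ with conditional laws $m_t$, set
\[
p_t=\e_t\Big[\mathcal U(X_s)+\int_t^sf_{1x}(v,X_v,m_v)dv\Big].
\]
Let $\Psi_\xi(X)$ be given by the forward equation in \eqref{fbsde}, started from $\xi$ at time $s'$, with this $p$ and with $\mu=m$. By the choice of $\delta$, the map $\Psi_\xi$ is $\frac12$-Lipschitz on $\sr^2_\f(s',s)$. Solutions on $[s',T]$ are exactly its fixed points, continued by the solution on $[s,T]$. This proves unique solvability on $[s',T]$.

If $\|\Delta X_t\|\le2\|\Delta\xi\|$ on $[s',s]$, then \eqref{cond} gives $\|\Delta p_t\|\le2K_1\|\Delta\xi\|$, and therefore
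\[
\|\Psi_{\xi'}(X')_t-\Psi_\xi(X)_t\|\le\big(1+2\delta(L_m+LK_1)\big)\|\Delta\xi\|=2\|\Delta\xi\|.
\]
By Picard iteration the fixed points satisfy this bound. So Step 1 applies on $[s',T]$ and gives \eqref{lip} with the same $K$. Finitely many steps reach time $0$.

Finally, if $\Delta\xi$ is bounded, then so is $\Delta X$ by \eqref{lip}. The last assertion is Lemma~\ref{key} with $\nu=0$.
\end{proof}

\begin{remark}\label{vol}
The theorem does not extend to monotone distribution dependent volatilities. Take $T=2$, $\xi_0=1$, $b_0=b_1=\tilde\sigma=f_1=0$, $b_2=1_{[0,1]}$, $f_0=u^2/2$, $g=(x^+)^2/2$ and $\sigma(t,m)=\lambda\bar m^-1_{(1,2]}(t)$. Let $\zeta$ be standard normal. Each root of $x+\e(x+\lambda x^-\zeta)^+=1$ gives an equilibrium with $X_1=x$. One root is $\frac12$, and there is a negative root when $\lambda$ is large. Reflection gives an example with a nondecreasing volatility.
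\end{remark}

\section{Loss of Uniqueness by Common Noise}\label{S5}

The requirement $\tilde\sigma=0$ in (H4$'$) cannot be removed, even when both noises are nondegenerate at all times.

\begin{theorem}\label{thm2}
Let $T,\sigma,\tilde\sigma$ be positive constants and let $N\ge2$. There exist $\ep>0$ and a drift $b_0$, satisfying (H1) and nondecreasing in $m$, such that the game
\[
dX_t=\big(b_0(t,m_t)+u_t\big)dt+\sigma dW_t+\tilde\sigma d\tilde W_t,\qquad
J(u|m)=\e\Big[\int_0^T\frac{u_t^2}2dt+\ep\big(X_T^2-\cos X_T\big)\Big]
\]
has at least $N$ equilibria from $\xi_0=0$. With $\tilde\sigma$ replaced by $0$, the same game has exactly one equilibrium from every initial time and initial state.
\end{theorem}

We first construct $b_0$. It depends on the mean and on the following measure of concentration:
\[
\psi(m):=\int\cos(y-\bar m)\,m(dy).
\]
Put $Q_t=\e_t[\sin\sigma W_T]$ and
\[
\psi_0=\e\cos\sigma W_T,\qquad\psi_1=2\sigma\int_0^T\e[W_tQ_t]dt,\qquad\psi_2=\int_0^T\e Q_t^2\,dt>0.
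\]
Choose distinct $\theta_1,\dots,\theta_N\in[-\frac18,\frac18]$. Choose a smooth compactly supported $\vartheta:\br\to[-1,1]$ that equals $\theta_j$ near $-\psi_2\tanh(\theta_j/2)$, for each $j$. Set $M=2e^2\sup|\vartheta'|$.

For small $\ep$, let $t_1=T-\ep^3$. Take smooth functions $\chi,\chi_1\ge0$, supported in the first and the second half of $(t_1,T)$ respectively, with $\int\chi=1$ and $\int\chi_1=\log(M/\ep)-2$. Let
\[
\Lambda(t)=\exp\int_t^T(2\chi+\chi_1)dv .
\]
Then $\ep\Lambda\le M$, with equality on $[0,t_1]$, and $\ep\Lambda\ge e^{-2}M$ on the support of $\chi$. Define
\begin{align*}
b^\theta(t,m)&=(2\chi+\chi_1+2\ep\Lambda)(t)\,\bar m+\theta\,\frac{\chi(t)}{\Lambda(t)}\sin\big(\Lambda(t)\bar m\big),\\
b_0(t,m)&=b^{\Theta(m)}(t,m),\qquad\Theta(m)=\vartheta\Big(\frac{\psi(m)-\psi_0}\ep-\psi_1\Big).
\end{align*}
The next lemma, proved in Appendix~\ref{AppB}, says that players who expect the value $\theta$ adopt a concentration that records $\theta$.

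\begin{lemma}\label{branch}
Let $|\theta|\le\frac18$. For small $\ep$, the game of Theorem~\ref{thm2} with drift $b^\theta$ in place of $b_0$ has an equilibrium $m^\theta$ from $\xi_0=0$ such that
\[
\sup_{t_1\le t\le T}\Big\|\frac{\psi(m^\theta_t)-\psi_0}\ep-\psi_1+\psi_2\tanh\frac\theta2\Big\|_\infty\longrightarrow0\qquad\text{as }\ep\to0 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm2}]
If $\xi,\xi'$ have laws $m,m'$, then $|\psi(m')-\psi(m)|\le2\e|\xi'-\xi|$. So $b_0$ satisfies (H1). If $m\preceq m'$, we can take $\e|\xi'-\xi|=\bar m'-\bar m$. The term of $b_0$ containing the sine then changes by at most
\[
\chi\Big(1+\frac{2\sup|\vartheta'|}{\ep\Lambda}\Big)(\bar m'-\bar m)\le2\chi\,(\bar m'-\bar m).
\]
Hence $b_0$ is nondecreasing, and Theorem~\ref{thm1} gives the assertion for $\tilde\sigma=0$.

For small $\ep$, Lemma~\ref{branch} gives $\Theta(m_t^{\theta_j})=\theta_j$ a.s.\ on $[t_1,T]$, for every $j$. Before $t_1$ the drift $b^\theta$ does not depend on $\theta$. Thus $b_0$ and $b^{\theta_j}$ agree along $m^{\theta_j}$, and this flow is an equilibrium for $b_0$. The $N$ flows are distinguished by the value of $\Theta(m_T)$.
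\end{proof}

\section{Characterization of the Drifts}\label{S6}

Fix a Lipschitz function $B:\pr\to\br$. A \emph{game with drift $B$} is an instance of Problem~\ref{prob} satisfying (H1)--(H3) with $b_0(t,\cdot)=B$. The horizon, the initial state and all other data are arbitrary. We call the game \emph{simple} if:
\begin{itemize}
\item $b_1=\sigma=g=0$, and $\xi_0$ takes finitely many values;
\item the data are piecewise constant in time, and $b_2,\tilde\sigma$ take values in $\{0,1\}$;
\item $f_0$ is quadratic in $u$, and $f_1$ is smooth in $x$ and independent of $m$.
\end{itemize}
Simple games satisfy all the assumptions of \cite{HT} other than smallness.

\begin{theorem}\label{thm3}
Let $B:\pr\to\br$ be Lipschitz for $W_2$.
\begin{itemize}
\item[(i)] Every game with drift $B$ has a unique equilibrium if and only if $B$ is nonincreasing.
\item[(ii)] Every game with drift $B$ and $\tilde\sigma=0$ has a unique equilibrium if and only if $B$ is nonincreasing or nondecreasing.
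\end{itemize}
In each case, if the condition on $B$ fails, then some simple game in the class has at least two equilibria.
\end{theorem}

For $x\in\br^n$, put $B_n(x)=B(\frac1n\sum_i\delta_{x_i})$. Call $x$ \emph{regular} if its coordinates are distinct and $B_n$ is differentiable at $x$. Almost every point is regular, by Rademacher's theorem. We write $e_i$ for the basis vectors and $\one=(1,\dots,1)^\top$. The next two lemmas are proved in Appendix~\ref{AppC}.

\begin{lemma}\label{geom}
Suppose that, for every $n$, there is no regular point at which $\nabla B_n$ has both a positive and a negative entry.
\begin{itemize}
\item[(a)] If $B$ is not nonincreasing, there are $n$ and a regular $x^*\in\br^n$ with $\nabla B_n(x^*)=kw$, where $k>0$ and $w$ is a probability vector whose entries are less than $\frac16$.
\item[(b)] If $B$ is not nondecreasing either, we can arrange in addition that some regular point of $x^*+\br\one$ has gradient $-k'w'$, where $k'>0$ and $w'$ is a probability vector.
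\end{itemize}
\end{lemma}

Fix a regular $x^*\in\br^n$. Let $\mathcal C$ be the set of smooth nondecreasing functions on $\br$ whose derivative has compact support. A \emph{move} is one of the following maps of $\br^n\times\br^n$:
\begin{itemize}
\item[(M1)] $(x,p)\mapsto(x,p+(\phi_i(x_i))_{i\le n})$, with $\phi_1,\dots,\phi_n\in\mathcal C$;
\item[(M2)] $(x,p)\mapsto(x+\tau p,p)$, with $\tau>0$;
\item[(M3)] $(x,p)\mapsto(e^{-\tau\one\beta^\top}x,p)$, with $\tau>0$ and $\beta$ the gradient of $B_n$ at a regular point of $x^*+\br\one$.
\end{itemize}
These describe, backward in time, the effect of a state cost, of the control and of the drift on $n$ equal groups of players. A \emph{chain} is a finite, possibly empty, composition of moves. The common noise is described by an \emph{averaged field}
\[
\bar V(x)=\e[V(x+\zeta\one)].
\]
Here $\zeta$ is standard normal, and $V$ is a bounded $C^1$ map with bounded derivative, whose graph is the image of $\br^n\times\{0\}$ under a chain. In particular, $0$ is an averaged field.

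\begin{lemma}\label{real}
Let $\bar V$ be an averaged field and $\Phi$ a chain, and write $\Phi(x,\bar V(x))=(\Gamma(x),P(x))$. If $\det D\Gamma(0)<0$, then some simple game with drift $B$ has at least two equilibria. If moreover $\bar V=0$, this game can be chosen with $\tilde\sigma=0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm3}]
Sufficiency is Theorem~\ref{thm1}. We prove necessity.

\emph{Step 1. Reduction to matrices.} In the notation of Lemma~\ref{real}, let $\mathcal A$ be the closure of the set of all matrices $DP(0)D\Gamma(0)^{-1}$ with $\det D\Gamma(0)>0$. Define $\mathcal A_0\subset\mathcal A$ in the same way, using only $\bar V=0$. Both sets contain $0$. Appending a move shows that both are stable under the operations
\[
A\mapsto A+H,\qquad A\mapsto R_\tau(A):=A(I+\tau A)^{-1},\qquad A\mapsto Ae^{\tau\one\beta^\top}.
\]
Here $H$ is any nonnegative diagonal matrix, and the second operation requires $\det(I+\tau A)>0$.

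It suffices to find a matrix with a negative principal minor, in $\mathcal A$ for (i) and in $\mathcal A_0$ for (ii). Indeed, some $A=DP(0)D\Gamma(0)^{-1}$ with $\det D\Gamma(0)>0$ then has $\det A_{SS}<0$ for an index set $S$. Choose $\tau$ so large that $\det(I+\tau A_{SS})<0$. Let $H$ have diagonal entries $0$ on $S$ and $\gamma$ elsewhere. For large $\gamma$ we have $\det(I+\tau(A+H))<0$. Appending the corresponding moves (M1) and (M2) multiplies $D\Gamma(0)$ by $I+\tau(A+H)$, so Lemma~\ref{real} applies.

\emph{Step 2. Gradients of mixed sign.} Suppose that $\beta=\nabla B_n(x^*)$ has entries of both signs at a regular point. Put $k=\one\cdot\beta$ and $S=\{j:\beta_j<0\}$. The matrix $e^{\tau\one\beta^\top}$ belongs to $\mathcal A_0$, and its principal minor on $S$ is
\[
1-\Big(\int_0^\tau e^{kt}dt\Big)\sum_{j\in S}|\beta_j| .
\]
This is negative for large $\tau$: the integral diverges if $k\ge0$, and $\sum_S|\beta_j|>|k|$ if $k<0$. Both parts of the theorem follow in this case.

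From now on we may use Lemma~\ref{geom}. Relabel the coordinates so that $w_1,w_2>0$. In case (b), arrange also that $w'_1\le w_1$, which is possible because $w$ and $w'$ are probability vectors. Put
\[
E_\lambda=I+\lambda\one w^\top,\qquad\Pi=\mathrm{diag}(0,0,1,\dots,1),\qquad\hat w=w_1e_1+w_2e_2 .
\]
Every $E_\lambda$ with $\lambda>0$ has the form $e^{\tau k\one w^\top}$. Solving the linear systems directly gives, for $\ep,\tau>0$ and $\gamma\to\infty$,
\begin{equation}\label{limits}
R_1(\gamma e_1w^\top)\to\frac{e_1w^\top}{w_1},\qquad
R_\tau(\gamma\Pi+\ep e_2w^\top)\to\frac\Pi\tau+\frac{\ep\,e_2\hat w^\top}{1+\tau\ep w_2}.
\end{equation}
The determinants involved are positive, since for $H\ge0$ diagonal and any vector $a\ge0$,
\begin{equation}\label{det}
\det(I+H+aw^\top)=\det(I+H)\big(1+w^\top(I+H)^{-1}a\big)\ge1 .
\end{equation}
It is now enough to find $A$ in the relevant set and $\tau>0$ such that
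\begin{equation}\label{crit}
\det(I+\tau A)>0\quad\text{and}\quad(Av)_2<0,\qquad\text{where }v=(I+\tau A)^{-1}\one .
\end{equation}
For then the $(2,2)$ entry of $R_\tau(A)E_\lambda$ equals $R_\tau(A)_{22}+\lambda w_2(Av)_2$, which is negative for large $\lambda$.

\emph{Step 3. Proof of (ii).} Let $B$ be neither nonincreasing nor nondecreasing. For $\ep>0$,
\[
\ep e_2w^\top=\lim_{\lambda\to\infty}\ep\lambda^{-1}e_2e_2^\top E_\lambda\in\mathcal A_0 .
\]
Add $\gamma\Pi$ and use \eqref{limits} with $\tau=1/\ep$. Next multiply on the right by $e^{-tk'\one w'^\top}$, which tends to $I-\one w'^\top$ as $t\to\infty$. Finally add $e_1e_1^\top$. We obtain
\[
A=\ep\Big(\Pi+\frac{e_2\hat w^\top}{1+w_2}\Big)(I-\one w'^\top)+e_1e_1^\top\in\mathcal A_0 .
\]
Take $\tau=1$ in \eqref{crit} and let $\ep\to0$. Then $\det(I+A)\to2$, $v\to\one-\frac12e_1$, and
\[
\frac{(Av)_2}\ep\longrightarrow-\frac{w_1-w'_1(w_1+w_2)}{2(1+w_2)}<0 .
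\]
So \eqref{crit} holds for small $\ep$.

\emph{Step 4. Proof of (i).} Let $B$ fail to be nonincreasing. We build a field that behaves differently after upward and downward shocks. Choose $\varsigma_\lambda\in\mathcal C$ with $\varsigma_\lambda(0)=0$ and $0\le\varsigma'_\lambda\le1$, such that $\varsigma'_\lambda\to1_{(0,\infty)}$ locally uniformly on $\br\setminus\{0\}$ as $\lambda\to\infty$. Fix $\gamma,\ep>0$. For $\lambda\ge1$, apply the following moves to $\br^n\times\{0\}$, the unspecified $\phi_i$ being zero:
\begin{itemize}
\item (M1) with $\phi_1(y)=\gamma\varsigma_\lambda(y/\lambda)$ and $\phi_2(y)=-\ep\varsigma_\lambda(-y/\lambda)$;
\item (M3) with the matrix $E_\lambda^{-1}$;
\item (M1) with $\phi_j(y)=-\gamma\varsigma_\lambda(-y)$ for $j\ge3$.
\end{itemize}
The result is the graph of the bounded map $U$ with components
\[
U_1(y)=\gamma\varsigma_\lambda\Big(w\cdot y+\frac{y_1}\lambda\Big),\quad
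U_2(y)=-\ep\varsigma_\lambda\Big(-w\cdot y-\frac{y_2}\lambda\Big),\quad
U_j(y)=-\gamma\varsigma_\lambda(-y_j)\quad(j\ge3).
\]
The matrices $I+DU$ lie in a compact convex set of matrices of the form \eqref{det}, and this set is independent of $\lambda$. Hence $y\mapsto y+U(y)$ is a diffeomorphism of $\br^n$, bi-Lipschitz uniformly in $\lambda$. A last move (M2) with $\tau=1$ therefore gives the graph of a map $V$, and $DV(y+U(y))=R_1(DU(y))$ is bounded uniformly in $\lambda$.

Fix $\zeta\ne0$. The solutions of $y+U(y)=\zeta\one$ stay bounded as $\lambda\to\infty$. Each limit point satisfies
\[
y_j-\gamma y_j^-=\zeta\quad(j\ge3),\qquad
w\cdot y+\gamma w_1(w\cdot y)^+-\ep w_2(w\cdot y)^-=(w_1+w_2)\zeta+\sum_{j\ge3}w_jy_j .
\]
So $y_3,\dots,y_n$ and $w\cdot y$ all have the strict sign of $\zeta$. Consequently $DV(\zeta\one)$ tends to $R_1(\gamma e_1w^\top)$ if $\zeta>0$, and to $R_1(\gamma\Pi+\ep e_2w^\top)$ if $\zeta<0$.

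Now $D\bar V(0)=\e[DV(\zeta\one)]$ belongs to $\mathcal A$. Let $\lambda\to\infty$, using dominated convergence, and then let $\gamma\to\infty$, using \eqref{limits}. We get
\[
A=\frac12\Big(\frac{e_1w^\top}{w_1}+\Pi+\frac{\ep\,e_2\hat w^\top}{1+\ep w_2}\Big)\in\mathcal A .
\]
Take $\tau=2$ in \eqref{crit} and let $\ep\to0$. The determinant tends to $2^{n-1}$. The limit of $v$ satisfies $v_2=1$, $v_j=\frac12$ for $j\ge3$, and $w_1v_1+w\cdot v=w_1$. Therefore
\[
\frac{2(Av)_2}\ep\longrightarrow w_1v_1+w_2=\frac{3(w_1+w_2)-1}4<0,
\]
because $w_1,w_2<\frac16$. Again \eqref{crit} holds for small $\ep$.
\end{proof}

\appendix

\section{Proofs of Lemmas~\ref{max} and \ref{key}}\label{AppA}

\subsection{Proof of Lemma~\ref{max}}
Put $\gamma_t=L1_{\{D_t<\rho\}}$. The assumptions read $\varphi\ge\gamma(D-\rho)-\ep$ and $\pi_T\ge\gamma_T(D_T-\rho)-\ep$. The Riccati equation
\[
P_t=\e_t\Big[\gamma_T+\int_t^T(\gamma_v-\alpha_vP_v^2)dv\Big]
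\]
has a solution with $0\le P\le L(1+T)$. To see this, replace $P^2$ by the Lipschitz function $P\min\{P^+,L(1+T)\}$. The solution of the modified equation solves a linear equation with a nonnegative discount rate. It therefore obeys the stated bounds, and the modification has no effect.

Let $r=\pi-P(D-\rho)$. By It\^o's formula,
\[
dr_t=\big[\alpha_tP_tr_t-\big(\varphi_t-\gamma_t(D_t-\rho)\big)\big]dt+d\mathcal M_t
\]
for a local martingale $\mathcal M$. It is a martingale, since $r\in\sr^2_\f(s,T)$ and the drift is square integrable. Hence
\[
r_t=\e_t\Big[e^{-\int_t^T\alpha P}r_T+\int_t^Te^{-\int_t^v\alpha P}\big(\varphi_v-\gamma_v(D_v-\rho)\big)dv\Big]\ge-(1+T)\ep .
\]
It follows that $\dot D\le-\alpha P(D-\rho)+L(1+T)\ep$. Integrating gives
\[
D_t-\rho\le(\rho_0-\rho)e^{-\int_s^t\alpha P}+LT(1+T)\ep\le\kappa(\rho_0-\rho)+LT(1+T)\ep,
\]
as claimed. \qed

\subsection{Proof of Lemma~\ref{key}}
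In \eqref{split}, choose $z_s=0$ under (H4) and $z_T=0$ under (H4$'$). In both cases $z$ is $(\tf_t)$-adapted; in the second case this uses the measurability assumption. The processes $z$ and $D$ are bounded. Put
\[
\ep=(L+L_m)\nu,\qquad d=\big\|\sup_tD_t^+\big\|_\infty,\qquad y_t=z_t+d .
\]
Since $X'_t\le X_t+y_t$ and $y_t$ is $\tf_t$-measurable, we have $m'_t\preceq m_t\oplus y_t$.

Under (H4),
\[
\dot y_t\ge b_0(t,m_t\oplus y_t)-b_0(t,m_t)-\ep\ge-L_my_t^+-\ep,\qquad y_s=d\ge0 .
\]
So $y_t\ge-T\ep$. Moreover $D_s\le\rho_0:=\|\Delta\xi\|_\infty$.

Under (H4$'$),
\[
\dot y_t\le b_0(t,m_t\oplus y_t)-b_0(t,m_t)+\ep\le L_my_t^++\ep,\qquad y_T=d .
\]
Comparison backward in time gives $y_t\ge e^{-L_mT}d-T\ep$. Hence
\[
D_s=\Delta\xi+d-y_s\le\rho_0:=\|\Delta\xi\|_\infty+(1-e^{-L_mT})d+T\ep .
\]

In both cases, let $\rho=d+T\ep$ and $r_t=z_t+\rho$. Then $r_t\ge0$, $m'_t\preceq m_t\oplus r_t$ and $r_t-\Delta X_t=\rho-D_t$. By \eqref{order} and the Lipschitz continuity in the measure,
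\[
\varphi_t\ge-L(\rho-D_t)^+-\ep,\qquad\pi_T\ge-L(\rho-D_T)^+-\ep .
\]
If $\rho_0\le\rho$, Lemma~\ref{max} gives
\[
d\le(1-\kappa)(d+T\ep)+\kappa\rho_0+LT(1+T)\ep,
\]
and so $d\le\rho_0+C\ep$. If $\rho_0>\rho$, this last bound is trivial. Inserting the value of $\rho_0$, we obtain
\[
d\le c\|\Delta\xi\|_\infty+C\ep,
\]
with $C=C(L,L_m,T)$, where $c=1$ under (H4) and $c=e^{L_mT}$ under (H4$'$).

We have shown that $D\le d$ and $-z\le d+T\ep$. Exchanging the two responses gives the same type of bound for $-D$ and $z$. Since $\Delta X=D+z$, the lemma holds with $C_0=2c$. \qed

\section{Proof of Lemma~\ref{branch}}\label{AppB}

Below, $C$ is independent of $\ep$, and all error terms are uniform in $\omega$ and in the time variables.

\emph{Step 1. Construction.} We look for $X=A/\Lambda+Y$, where $A$ is $(\tf_t)$-adapted and $\te_tY_t=0$. Put $\varrho(t,v)=\exp(-2\ep\int_t^v\Lambda)$. For a given pair $(A,Y)$, define
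\[
S=\sin(A_T+Y_T),\qquad r_t=\te_t\Big[\varrho(t,T)S+2\theta\int_t^T\varrho(t,v)\chi(v)\sin A_v\,dv\Big].
\]
Note that $|r|\le2$. Consider the fixed point problem
\begin{equation}\label{AY}
\begin{aligned}
A_t&=\int_0^t\big(\theta\chi\sin A_v-\ep\Lambda r_v\big)dv+\tilde\sigma\int_0^t\Lambda\,d\tilde W_v,\\
Y_t&=\sigma W_t-\ep\int_0^t(\e_v-\te_v)[2Y_T+S]\,dv .
\end{aligned}
\end{equation}
We have $\int_0^v\ep\Lambda(t)\varrho(t,v)dt\le\frac12$ for all $v$. Suppose that the components of two inputs differ by $a$ and $y$ in the norm of $\sr^2_\f(0,T)$. Then the two right-hand sides differ by at most
\[
|\theta|a+\tfrac12(a+y)+|\theta|a\le\tfrac34a+\tfrac12y\qquad\text{and}\qquad\ep T(a+3y).
\]
For small $\ep$ this is a contraction for the sum of the norms, so \eqref{AY} has a solution. If an input satisfies $\|Y_T-\sigma W_T\|\le1$ a.s., then by \eqref{cond} the output satisfies $\|Y_t-\sigma W_t\|\le\ep T(2\sigma\sqrt T+3)$. Picard iteration from $(0,\sigma W)$ therefore gives
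\begin{equation}\label{Yb}
\|Y_t-\sigma W_t\|\le C\ep\quad\text{a.s.},\qquad t\in[0,T].
\end{equation}

The drift of $r$ is $2\ep\Lambda r-2\theta\chi\sin A$. Thus $2A+r$ is a martingale, and it equals $\te_t[2A_T+S]$. Since $\Lambda(T)=1$, we have $X_T=A_T+Y_T$ and
\[
p_t:=\ep\,\e_t[2X_T+\sin X_T]=\ep(2A_t+r_t)+\ep(\e_t-\te_t)[2Y_T+S].
\]
Let $m^\theta_t=\lr(X_t|\tf_t)$, whose mean is $A_t/\Lambda(t)$. Using $\dot\Lambda=-(2\chi+\chi_1)\Lambda$ and \eqref{AY}, we get
\[
dX_t=\big(b^\theta(t,m^\theta_t)-p_t\big)dt+\sigma dW_t+\tilde\sigma d\tilde W_t .
\]
So $m^\theta$ is an equilibrium by Lemma~\ref{smp}, and $\psi(m^\theta_t)=\te_T\cos Y_t$.

\emph{Step 2. The phase of $A_T$.} Let $\Xi$ be the time-one map of $\dot a=\theta\sin a$. In the variable $Z=e^{ia}$, this equation reads $\dot Z=\frac\theta2(Z^2-1)$. Its flow consists of M\"obius maps of the closed unit disc, and it carries $0$ to $-\tanh(\theta/2)$ at time one. The mean value property gives
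\[
c:=\frac1{2\pi}\int_0^{2\pi}e^{i\Xi(a)}da=-\tanh\frac\theta2 .
\]
Put $t_0=T-\ep$. By \eqref{AY} and Gronwall's inequality,
\[
|A_T-\Xi(A_{t_1})|\le e^{|\theta|}\Big(2M\ep^3+\tilde\sigma\sup_{t_1\le t\le T}\Big|\int_{t_1}^t\Lambda\,d\tilde W_v\Big|\Big).
\]
Since $\Lambda\le M/\ep$, the conditional mean of the right side given $\tf_{t_0}$ is at most $C\ep^{1/2}$. Also
\[
A_{t_1}=A_{t_0}+\frac{M\tilde\sigma}\ep(\tilde W_{t_1}-\tilde W_{t_0})+O(\ep).
\]
The Gaussian term is independent of $\tf_{t_0}$. Its variance tends to infinity, because $\tilde\sigma>0$, so its density modulo $2\pi$ tends uniformly to a constant. The function $e^{i\Xi}$ is periodic and Lipschitz. We conclude that
\begin{equation}\label{phase}
\te_v\big[e^{iA_T}\big]=c+o(1),\qquad v\le t_0 .
\end{equation}

\emph{Step 3. Expansion of $\psi$.} By \eqref{Yb} and \eqref{cond}, replacing $Y_T$ by $\sigma W_T$ in the second line of \eqref{AY}, including inside $S$, changes $Y_t$ by $O(\ep^2)$ in the norm $\|\cdot\|$. For $v\le t_0$, independence and \eqref{phase} give
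\[
\e_v\sin(A_T+\sigma W_T)=\mathrm{Im}\big(\te_v[e^{iA_T}]\,\e_v[e^{i\sigma W_T}]\big)=cQ_v+o(1),
\]
and $\te_vQ_v=0$. The times $v>t_0$ contribute $O(\ep^2)$. Moreover $\|W_T-W_t\|\le\ep^{3/2}$ for $t\ge t_1$. Hence
\[
\Big\|Y_t-\sigma W_T+\ep\int_0^T(2\sigma W_v+cQ_v)dv\Big\|=o(\ep),\qquad t\in[t_1,T].
\]
Expanding the cosine at $\sigma W_T$, with a quadratic remainder, gives $\psi(m^\theta_t)=\psi_0+\ep(\psi_1+c\psi_2)+o(\ep)$. \qed

\section{Proofs of Lemmas~\ref{geom} and \ref{real}}\label{AppC}

\subsection{Proof of Lemma~\ref{geom}}
Call $r\mapsto B_n(x+r\one)$ the \emph{profile} of $x$. By assumption, for almost every $x$, $\nabla B_n\le0$ if $\one\cdot\nabla B_n\le0$, and $\nabla B_n\ge0$ if $\one\cdot\nabla B_n\ge0$.

(a) If all profiles were nonincreasing, every $B_n$ would be nonincreasing in each coordinate. Averaging quantile functions over $n$ equal intervals preserves their order and converges in $L^2$, so $B$ would be nonincreasing. Hence some profile has a difference quotient larger than a constant $c>0$.

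Repeating each coordinate the same number of times does not change the profile. So we may take $n$ arbitrarily large with the same $c$. By Fubini's theorem, after a small perturbation of $x$, almost every point of $x+\br\one$ is regular. At one of these points, $k:=\one\cdot\nabla B_n>c$. There $w=\nabla B_n/k$ is a probability vector. Since $B_n$ is $L_mn^{-1/2}$-Lipschitz, $w_j\le L_m/(c\sqrt n)<\frac16$ for large $n$.

(b) It suffices to find a profile that is not monotone. The argument for (a), started from that profile, then also gives a regular point on the same line with $\one\cdot\nabla B_n<0$.

Suppose that all profiles are monotone. By the first part of (a) applied to $B$ and $-B$, and by repetition of coordinates, for some $n$ there are nonconstant profiles of both directions. Let $O\subset\br^n$ be the set of points whose profile is not nonincreasing. It is open and invariant under translation by $\br\one$. It is neither empty nor all of $\br^n$, and $\nabla B_n\ge0$ almost everywhere on it.

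Take $x\in O$ and a nearest point $y\notin O$. The convex cylinder $\{x':|x'-x|<|y-x|\}+\br\one$ lies in $O$. So $B_n$ is nondecreasing for the coordinatewise order on its closure. The profile of $y$ is then both nondecreasing and nonincreasing, hence constant. For a large $C$ and all $r$,
\[
y+(r-C)\one\le x+r\one\le y+(r+C)\one .
\]
So the profile of $x$ is constant as well, which contradicts $x\in O$. \qed

\subsection{Proof of Lemma~\ref{real}}

\emph{Step 1. A family of simple games.} List the moves of the chain defining $V$, then one noise step, and then the moves of $\Phi$. If $\bar V=0$, list only the moves of $\Phi$. Assign consecutive time intervals to these items, going backward from the terminal time.

Each interval has a reference point $\bar x\in x^*+\br\one$. For (M3) it is the point at which $\beta$ is computed, and otherwise it is $x^*$. Between two intervals with different reference points, insert a transfer interval, on which $\bar x$ moves linearly by the required amount $r\one$ in forward time. For small $\eta>0$, define a simple game by the following table. The vectors $a$ are chosen below.
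\[
\begin{array}{l|ccccc}
&\text{length}&b_2&\tilde\sigma&f_0(u)&f_{1x}(y)\\\hline
\text{(M1)}&\eta^2&0&0&u^2/2&\eta^{-1}\sum_j\phi_j\big((y-\bar x_j)/\eta-a_j\big)\\
\text{(M2)}&\eta^2&1&0&\eta^2u^2/(2\tau)&0\\
\text{(M3)}&\tau&1&0&(u+B_n(\bar x))^2/(2\eta)&0\\
\text{transfer}&\eta^2&1&0&(u-r\eta^{-2})^2/2&0\\
\text{noise}&\eta^2&0&1&u^2/2&0
\end{array}
\]
Let $\iota$ be $\f_0$-measurable and uniform on $\{1,\dots,n\}$. We look for solutions with state $\bar x_\iota+\eta x_\iota$ and adjoint $\eta p_\iota$, where $(x,p)$ is $\br^{2n}$-valued and $(\tf_t)$-adapted. Rescale the intervals of length $\eta^2$ to unit length, and put $\omega_\eta=\eta B_n(\bar x+\eta x)\one$. Outside the noise interval, \eqref{fbsde} is satisfied by solutions of
\begin{align*}
\text{(M1):}\quad&\dot x=\omega_\eta,&&\dot p_i=-\textstyle\sum_j\phi_j\big(x_i-a_j+(\bar x_i-\bar x_j)/\eta\big);\\
\text{(M2):}\quad&\dot x=\omega_\eta-\tau p,&&\dot p=0;\\
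\text{(M3):}\quad&\dot x=\eta^{-1}\big(B_n(\bar x+\eta x)-B_n(\bar x)\big)\one-\eta p,&&\dot p=0;\\
\text{transfer:}\quad&\dot x=\omega_\eta-\eta^2p,&&\dot p=0 .
\end{align*}
On the noise interval, $p$ is a martingale and $dx=\omega_\eta dt+\one\,d\tilde W'$, where $\tilde W'$ is a standard Brownian motion. The terminal condition is $p=0$.

These vector fields are Lipschitz and have linear growth uniformly in $\eta$. As $\eta\to0$ they converge locally uniformly to Lipschitz fields, so their flows converge locally uniformly. The limiting backward flow is the prescribed move for (M2) and (M3), and the identity for a transfer. For (M1) it is
\[
p_i\mapsto p_i+\phi_i(x_i-a_i)+c_i,\qquad c_i=\sum_{j:\,\bar x_j<\bar x_i}\phi_j(+\infty)+\sum_{j:\,\bar x_j>\bar x_i}\phi_j(-\infty).
\]

To remove the constants $c_i$, define a sequence $(a,\pi)$ backward from $(0,0)$. Apply (M2) and (M3) as they are, replace (M1) by $\pi\mapsto\pi+c$, and make no change at transfers or at the noise step. On each (M1) interval, use the current value of $a$ in the table. The limiting flows then act on $(x-a,p-\pi)$ exactly by the prescribed moves. From now on, values at the endpoints of the intervals are measured relative to $(a,\pi)$.

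Suppose, for a contradiction, that none of these games has two equilibria, whatever the initial time and the finitely valued initial state. A game started at a later time is again simple, after a shift of the clock.

\emph{Step 2. The noise step.} If $\bar V=0$, put $t_1=T$ and $\bar V^\eta=0$, and go to Step 3. Otherwise, let $[t_1,t_2]$ be the noise interval. Run the equations backward from $(y,0)$ at time $T$, and denote the value at $t_2$ by $(G^\eta(y),P^\eta(y))$.

Each $y$ gives a different equilibrium on $[t_2,T]$, so $G^\eta$ is injective. The component $p$ is bounded uniformly in $y$ and $\eta$, because the functions $\phi_j$ are bounded. Gronwall's inequality then gives $|y|\le C(1+|G^\eta(y)|)$, uniformly in $\eta$. Thus the range of $G^\eta$ is closed, and it is open by invariance of domain. So $G^\eta$ is a homeomorphism of $\br^n$.

The maps $V^\eta=P^\eta\circ(G^\eta)^{-1}$ are continuous and uniformly bounded. They converge to $V$ locally uniformly. Indeed, if $x^\eta\to x$, the points $(G^\eta)^{-1}(x^\eta)$ stay bounded, and the limiting flow sends $(y,0)$ to $(x,V(x))$ for each of their limit points $y$.

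Define $\bar V^\eta(x)=\e[V^\eta(x_{t_2})]$, where the equation on the noise interval starts from $x_{t_1}=x$. By dominated convergence, $\bar V^\eta$ is continuous and tends to $\bar V$ locally uniformly. Set $p_t=\te_t[V^\eta(x_{t_2})]$ on $[t_1,t_2]$, and follow the orbit of $(x_{t_2},V^\eta(x_{t_2}))$ afterwards. This gives a solution on $[t_1,T]$ with initial value $(x,\bar V^\eta(x))$.

\emph{Step 3. Degree.} Run the equations backward from $(x,\bar V^\eta(x))$ at time $t_1$. Let $\Gamma^\eta_t(x)$ be the state component at time $t\le t_1$. Together with Step 2, each $x$ gives a different equilibrium on $[t,T]$ with initial configuration $\Gamma^\eta_t(x)$. So every $\Gamma^\eta_t$ is injective.

The maps $x\mapsto\Gamma^\eta_t(x)-\Gamma^\eta_t(0)$, $t\in[0,t_1]$, form a homotopy that ends at the identity, and each of them vanishes only at $0$. Hence $\Gamma^\eta_0-\Gamma^\eta_0(0)$ has Brouwer degree $1$ on every ball centered at $0$. But this map converges locally uniformly to $\Gamma-\Gamma(0)$, which has degree $-1$ on a small ball because $\det D\Gamma(0)<0$. This contradicts the stability of the degree under uniform convergence. \qed

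\end{document}
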